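# Heteroskedastic linear regression with near-optimal error in every direction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider linear regression in $d$ dimensions from $n$ observations with unknown noise levels. An unidentified set of $m$ observations has unit-scale noise and well-spread covariates, and the remaining covariates and noise levels are arbitrary. In this model, Chaudhary, Bhaskara, Lattanzi and Vassilvitskii bound the Euclidean error of $L1$ regression by $\tilde O(d\sqrt n/m)$ when $m\ge\tilde\Omega(\sqrt{nd})$.

We determine the optimal error in every norm, up to logarithmic factors. For $m\ge\tilde\Omega(d^{3/4}n^{1/4})$, we give a polynomial-time estimator whose error is dominated in the convex order, apart from a small remainder, by $\mathcal N(0,r^2I)$ with $r=\tilde O(\sqrt d\,(n/m^4)^{1/6})$. Each coefficient, and the prediction at any given point, is therefore estimated $\sqrt d$ times more accurately than even the optimal Euclidean bound guarantees. The noise need only be symmetric and unimodal, and the estimator needs neither $m$ nor a bound on the regression vector.

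## 1 Introduction

Data pooled from many sources are rarely of uniform quality. When each source contributes a single measurement, its noise level cannot be estimated separately, and weighted least squares is unavailable. The *subset-of-signals* model captures this difficulty: $m$ of the $n$ sources have noise level at most 1, and the learner is not told which.

For estimating a mean, the problem goes back to Chierichetti et al. [2014] and Pensia et al. [2019]. The lower bound of Liang and Yuan [2020] and the algorithm of Compton and Valiant [2024] show that the optimal error is about $(n/m^4)^{1/6}$ once $m\gg n^{1/4}$.

For regression, Chaudhary et al. [2026] prove that $L1$ regression has Euclidean error $\tilde O(d\sqrt n/m)$, with no distributional assumption on the covariates of the noisy sources. Compton and Schramm [2026] obtain the nearly optimal Euclidean error, which is $\tilde O(d(n/m^4)^{1/6})$ in the same normalization. They require all covariates to be i.i.d., sub-Gaussian and well conditioned.

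Both results control only the length of the error vector. Often one wants a single coefficient, or the prediction at one point, and a Euclidean bound allows the entire error to lie in that direction. Symmetry rules this out for spherically symmetric designs, but it gives no help when most covariates are chosen by an adversary. In this work we show that an efficient estimator can keep the error small in every direction, whatever the adversary chooses.

### 1.1 Our Results

**Setup and Notation.** We observe
$$y_i=\langle x_i,\beta^*\rangle+\epsilon_i,\qquad \|x_i\|_2\le1,\qquad i\in[n].$$
The $\epsilon_i$ are independent of each other and of the covariates. Each is symmetric and unimodal about 0, with its own unknown law. An index is *low-noise* if $\Pr[|\epsilon_i|\le1]\ge1/2$. This includes $\epsilon_i\sim\mathcal N(0,\sigma_i^2)$ with $\sigma_i\le1$.

**Subset of Signals model.** We keep the design assumptions of Chaudhary et al. [2026]. There is a fixed unknown set $S$ of $m$ low-noise indices. Their covariates are independent and *well-spread*: for a constant $c\in(0,1]$,
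$$\Pr\big[\langle x_i,\theta\rangle\ge c/\sqrt d\big]\ge1/4\quad\text{for all } i\in S\text{ and all unit }\theta .$$
The other covariates are arbitrary.

**Gaussian Domination.** Throughout, $g\sim\mathcal N(0,I_d)$.

**Definition 1.1.** A random vector $h$ is *$(r,\delta)$-dominated* if, possibly on an enlarged probability space, $h=Z+e$, where $\Pr[\|e\|_2>r]\le\delta$ and
$$\mathbb E\,\Psi(Z)\le\mathbb E\,\Psi(rg)\quad\text{for every convex }\Psi:\mathbb R^d\to\mathbb R .$$

The remainder $e$ is thus about as small as one coordinate of $rg$.

**Theorem 1.2.** *There are a constant $C$, depending only on $c$, and a randomized polynomial-time algorithm, given only the data and $c$, with the following property. If $m\ge Cd^{3/4}n^{1/4}\log^5n$, then its error $\hat\beta-\beta^*$ is $(r,n^{-2})$-dominated, where*
$$r=C\sqrt d\,\Big(\frac n{m^4}\Big)^{1/6}\log^{13/6}n .$$

**Corollary 1.3.** *Let $r_0=\sqrt d\,(n/m^4)^{1/6}$ and $h=\hat\beta-\beta^*$. Under the same hypotheses, each bound below holds with probability at least $1-2n^{-2}$.*

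| Quantity | Bound |
|---|---|
| $\Vert h\Vert_\star$, for any fixed seminorm | $\tilde O(r_0\,\mathbb E\Vert g\Vert_\star)$ |
| $\lvert\langle v,h\rangle\rvert$ for a fixed unit $v$; $\Vert h\Vert_\infty$; $\max_i\lvert\langle x_i,h\rangle\rvert$ | $\tilde O(r_0)$ |
| $\Vert h\Vert_2$ | $\tilde O(r_0\sqrt d)$ |
| Euclidean error of the best $k$-sparse approximation of $\hat\beta$, if $\beta^*$ is $k$-sparse | $\tilde O(r_0\sqrt k)$ |
| Frobenius error of the best rank-$k$ approximation of $\hat\beta$, if $\beta^*$ is a $d_1\times d_2$ matrix of rank $k$ | $\tilde O(r_0\sqrt{k(d_1+d_2)})$ |

The factor $\sqrt d$ in $r_0$ comes from the normalization $\|x_i\|_2\le1$. For covariates with unit-scale coordinates, each coefficient has error $\tilde O((n/m^4)^{1/6})$, the optimal rate for one-dimensional mean estimation.

**Optimality.** The first row of the table is tight for every norm.

**Theorem 1.4.** *Let $10\le m\le n$, and let all covariates be independent and uniform on the unit sphere. For every norm $\|\cdot\|_\star$ and every estimator, there are $\beta^*$ and Gaussian noise levels, at least $m$ of them equal to 1, such that*
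$$\Pr\Big[\|\hat\beta-\beta^*\|_\star\ge\frac{c'\,r_0\,\mathbb E\|g\|_\star}{\log(2d)}\Big]\ge\frac14 ,$$
*where $c'>0$ is an absolute constant.*

**Remark.** Up to logarithms, Theorem 1.2 improves Theorem 1.1 of Chaudhary et al. [2026] by a factor $\sqrt d\,(n/m)^{1/3}$ in any fixed direction and by $(n/m)^{1/3}$ in Euclidean norm. It also lowers the requirement on $m$ from $\sqrt{nd}$ to $d^{3/4}n^{1/4}$. Compared with Compton and Schramm [2026], it gains $\sqrt d$ in any fixed direction and allows arbitrary covariates outside $S$. Those authors give statistical query evidence that efficient algorithms cannot go below $m\approx d^{3/4}n^{1/4}$. Our logarithms are not optimized, and for $m$ within a polylogarithmic factor of $n$ the Euclidean bound for $L1$ regression can be the smaller one.

## 2 Notation and Organization

We write $\|\cdot\|$ for the Euclidean and operator norms. For symmetric matrices, $A=B\pm D$ means $B-D\preceq A\preceq B+D$. Unless stated otherwise, $C$ and $c'$ are positive absolute constants that may change between lines. We take $n\ge2$, and the hypotheses of the upper bounds then force $n$ to be large. Running times count real arithmetic, elementary functions and random draws as single operations.

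Let $h$ be $(r,\delta)$-dominated, let $\|\cdot\|_\star$ be a seminorm, and put $\ell=\max_{\|u\|=1}\|u\|_\star\le2\,\mathbb E\|g\|_\star$. Gaussian concentration gives $\mathbb Ee^{\tau\|g\|_\star}\le e^{\tau\mathbb E\|g\|_\star+\tau^2\ell^2/2}$ for $\tau\ge0$. Since $e^{\tau\|\cdot\|_\star}$ is convex, Markov's inequality yields
$$\Pr\big[\|h\|_\star>r\,(\mathbb E\|g\|_\star+(1+t)\ell)\big]\le\delta+e^{-t^2/2}\qquad(t\ge0).\tag{1}$$
Domination is preserved when $r$ increases. If it holds conditionally, outside an event of probability $\delta'$, then it holds unconditionally with $\delta+\delta'$: take $Z=0$ on that event.

We use the following case of the matrix Bernstein inequality [Tropp, 2012].

**Fact 2.1.** *Let $\lambda,\eta\in(0,1]$ and $\|u_j\|^2\le1/\mu$. Let $\alpha_j$ be independent, with $|\alpha_j|\le C$ and $\sum_j\mathbb E\alpha_j^2\,u_ju_j^\top\preceq(C/\lambda)I$. Then $\|\sum_j(\alpha_j-\mathbb E\alpha_j)u_ju_j^\top\|\le\eta$, except with probability $2d\exp(-c'\eta^2\lambda\mu)$.*

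**Organization.** Section 3 analyzes a Newton iteration with given weights and preconditioners, and Section 4 learns them from the data. The appendices contain related work (A), technical lemmas (B), the removal of the initial estimate (C), and the lower bound (D).

## 3 Newton Steps on Fresh Batches

We prove a fixed-design statement. Call a set of indices *$(m,\gamma)$-spread* if, for every unit $\theta$, at least $m$ of its members satisfy $|\langle x_i,\theta\rangle|\ge\gamma$.

**Theorem 3.1.** *Fix a design in the unit ball whose low-noise indices are $(m,\gamma)$-spread, with $\gamma\le d^{-1/2}$ and $m\ge C\gamma^{-3/2}n^{1/4}\log^5n$. A polynomial-time algorithm, given the data and $\gamma$, has error that is $(r,2n^{-3})$-dominated with $r=C\gamma^{-1}(n/m^4)^{1/6}\log^{13/6}n$.*

Since $m\le n$, the hypothesis implies $m\ge C\gamma^{-2}\log n\ge Cd\log n$ and $\gamma\ge n^{-1/2}$. Theorem 1.2 follows in Appendix B.3.

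**Analysis Outline.** Each step halves the scale at which residuals are examined. The linearization behind Newton's method needs every fitted value to be accurate at the current scale. A Euclidean bound misses this by a factor $\sqrt d$, and adversarial covariates could steer the nonlinear remainder into one direction. We avoid bounding that remainder directly. Instead we flip the sign of one noise variable at a time, and bound the operator norm of the matrix of resulting displacements (Lemma 3.5). This implies Gaussian domination (Lemma 3.6), which controls all fitted values and permits the next step (Lemma 3.7).

**Reduction to uniform noise.** We first record that spreadness survives subsampling.

**Lemma 3.2.** *Let $m\ge Cd\log n$. Keep each member of an $(m,\gamma)$-spread set independently, with probability at least $1/3$. The result is $(m/6,\gamma)$-spread, except with probability $n^{-20}$.*

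*Proof.* By Sauer's lemma for halfspaces, the conditions $|\langle x_i,\theta\rangle|\ge\gamma$ define at most $(n+1)^{2(d+1)}$ subsets. Each has at least $m$ members, and retains fewer than $m/6$ with probability at most $e^{-m/24}$. □

By Khintchine's representation, $\epsilon_i=W_iV_i$, with $V_i$ uniform on $[-1,1]$ and $W_i\ge0$ independent of it. A low-noise index has $\mathbb E\min(1,1/W_i)\ge1/2$, and hence $\Pr[W_i\le4]\ge1/3$. Condition on the $W_i$, apply Lemma 3.2, and divide the responses by 4. At the cost of constants and probability $n^{-20}$, we may assume:

> $\epsilon_i$ is uniform on $[-w_i,w_i]$, and $S=\{i:w_i\le1\}$ is $(m,\gamma)$-spread.

Until Appendix C, we also assume that a fixed $b_0$ with $\|b_0-\beta^*\|\le n^{11}$ is given.

**The score.** Let $\eta$ be a small absolute constant, then $C_1$ a large one, then $C_0$ a larger one. Fix $\lambda\in(0,1]$ and $\mu\le n$ with
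$$\lambda\mu\ge C_0\log^4n,\qquad\text{and put}\quad L=\lambda^{-3},\quad r=\frac{C_1\log n}{\sqrt{\lambda\mu}}.\tag{2}$$
Define
$$\psi(u)=\frac u{1+u^2}+\lambda\arctan u,\qquad \kappa(w)=\frac{\psi(w)}w,\qquad\kappa(0)=1+\lambda .$$
The first term responds to a narrow cluster of residuals. The second draws information from noisier observations when they are numerous enough to hide that cluster. The next lemma is proved in Appendix B.1.

**Lemma 3.3.** *Let $\xi$ be uniform on $[-w,w]$ and $q=1/(1+\xi^2)$.*

1. *We have $|\psi|\le3$. For $|z|\le2$, both $|\psi'(z\pm\xi)|$ and $|\psi''(z\pm\xi)|$ are at most $Cq$, and $\psi(z\pm\xi)^2\le C(q+\lambda^2)$.*
2. *We have $\mathbb Eq\le\kappa(w)/\lambda$. For $|z|\le1$, $|\mathbb E\psi'(\xi+z)-\kappa(w)|\le C|z|\kappa(w)$.*
3. *We have $\kappa(w)/4\le\kappa(2w)\le\kappa(w)\le2$, and $\kappa(w)\ge1/2$ for $w\le1$.*

**The iteration.** Let $K=\lceil14\log_2n\rceil$, $s_t=2^{K-t}$ and $\kappa_{t,j}=\kappa(w_j/s_t)$. A *schedule* consists of weights $\omega_{t,j}\in[0,1]$ and matrices $G_t\succ0$. Given disjoint batches $B_1,B_2,\dots\subseteq[n]$, step $t\in[K]$ is
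$$b_t=b_{t-1}+s_tG_t^{-1}\sum_{j\in B_t}\omega_{t,j}\,x_j\,\psi\Big(\frac{y_j-\langle x_j,b_{t-1}\rangle}{s_t}\Big).\tag{3}$$

**Definition 3.4.** The schedule is *valid* for these batches if at every step:

- (V1) $G_t\succeq\mu I$, and $G_t\preceq2G_{t-1}$ when $t\ge2$;
- (V2) $\sum_{j\in B_t}\omega_{t,j}\kappa_{t,j}x_jx_j^\top=G_t\pm\eta G_t$;
- (V3) $\sum_{j\in B_t}\omega_{t,j}^2x_jx_j^\top\preceq5LG_t$.

For the rest of the section, fix the batches and a valid schedule. Equation (3) reads $\beta^*-b_t=F_t(\beta^*-b_{t-1})$, where
$$F_t(h)=h-s_tG_t^{-1}\sum_{j\in B_t}\omega_{t,j}x_j\,\psi\big((\epsilon_j+\langle x_j,h\rangle)/s_t\big).$$
The *reference run* is $h_0=0$, $h_t=F_t(h_{t-1})$. Each $h_t$ is an odd function of the noise vector $\epsilon$, and $\|h_t\|\le2^K\cdot3n/\mu\le n^{16}$ always. Let $\epsilon^{(i)}$ be $\epsilon$ with its $i$th sign flipped, and put $\Delta_{t,i}=h_t(\epsilon)-h_t(\epsilon^{(i)})$.

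At step $t$, abbreviate $\omega_j=\omega_{t,j}$ and
$$u_j=G_t^{-1/2}x_j,\qquad z_j=\frac{\epsilon_j+\langle x_j,h_{t-1}\rangle}{s_t},\qquad q_j=\frac1{1+\epsilon_j^2/s_t^2}.$$
Thus $\|u_j\|^2\le1/\mu$. Let $\mathcal E_t$ be the event that
$$\max_{j\in[n]}|\langle x_j,h_{t-1}\rangle|\le\eta s_t,\qquad\Big\|I-\sum_{j\in B_t}\omega_j\psi'(z_j)u_ju_j^\top\Big\|\le\frac1{12},\qquad\sum_{j\in B_t}\omega_jq_ju_ju_j^\top\preceq\frac3\lambda I.\tag{4}$$

**Lemma 3.5.** *On $\mathcal E_1\cap\dots\cap\mathcal E_t$,*
$$\sum_{i=1}^n\Delta_{t,i}\Delta_{t,i}^\top\preceq\frac{Cs_t^2}{\lambda\mu}I\qquad\text{and}\qquad\|(\beta^*-b_t)-h_t\|\le\frac{s_t}n .$$

*Proof.* Call $G_t^{1/2}\Delta/s_t$ the *$t$-form* of a vector $\Delta$.

*One step contracts a family of displacements.* Suppose vectors $\Delta_i$ have $t$-forms $a_i$ with $\|a_i\|\le18/\sqrt\mu$. Let $a_i'$ be the $t$-form of $F_t(h_{t-1})-F_t(h_{t-1}-\Delta_i)$. Let $A,A'$ be the matrices with these columns. We claim that on $\mathcal E_t$,
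$$\|A'\|\le\|A\|/6.\tag{5}$$
Since $|\langle u_j,a_i\rangle|\le18/\mu\le1$, Taylor's theorem and Lemma 3.3(1) give
$$a_i'=\Big(I-\sum_j\omega_j\psi'(z_j)u_ju_j^\top\Big)a_i+\sum_j\omega_jR_{ji}u_j,\qquad|R_{ji}|\le Cq_j\langle u_j,a_i\rangle^2 .$$
The first term contributes at most $\|A\|/12$ to $\|A'\|$. Test the second against unit vectors $v\in\mathbb R^d$ and $(\theta_i)$. Put $M=\sum_i|\theta_i|a_ia_i^\top$. By Cauchy–Schwarz and two uses of the last condition in (4),
$$\begin{aligned}\Big|\sum_{i,j}\theta_i\omega_jR_{ji}\langle u_j,v\rangle\Big|&\le C\sum_j\omega_jq_j|\langle u_j,v\rangle|\,u_j^\top Mu_j\\&\le\frac C{\sqrt\mu}\Big(\sum_j\omega_jq_j\langle u_j,v\rangle^2\Big)^{1/2}\Big(\sum_j\omega_jq_j\|Mu_j\|^2\Big)^{1/2}\le\frac{C\|M\|_F}{\lambda\sqrt\mu}.\end{aligned}$$
Moreover $\|M\|_F\le\|A\|\,\|A\operatorname{diag}(|\theta_i|)\|_F\le18\|A\|/\sqrt\mu$. The second term therefore contributes at most $C\|A\|/(\lambda\mu)\le\|A\|/12$, proving (5). Applied to a single column, (5) also gives $\|a_i'\|\le\|a_i\|/6$.

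*New displacements.* For $i\in B_t$, flipping $\epsilon_i$ leaves $h_{t-1}$ unchanged. The $t$-form of $\Delta_{t,i}$ is
$$-\omega_i\big[\psi(z_i)-\psi(z_i-2\epsilon_i/s_t)\big]u_i ,$$
which has norm at most $6/\sqrt\mu$. By Lemma 3.3(1), (4) and (V3), the outer products of these vectors sum to at most
$$C\sum_{i\in B_t}\omega_i^2(q_i+\lambda^2)u_iu_i^\top\preceq C\,(3/\lambda+5\lambda^2L)\,I\preceq(C_2^2/\lambda)I$$
for an absolute constant $C_2$.

*Induction.* We show that the $t$-forms of the $\Delta_{t,i}$ have norms at most $6/\sqrt\mu$, and that their matrix has operator norm at most $2C_2/\sqrt\lambda$. By (V1), the linear map from $(t-1)$-forms to $t$-forms has norm at most $2\sqrt2<3$. Flipping a sign in an earlier batch does not change $F_t$. So (5) applies to the old columns, and halves both bounds for them. The new columns add at most $C_2/\sqrt\lambda$ to the operator norm, and all other columns vanish. This completes the induction, and $G_t\succeq\mu I$ gives the first assertion.

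For the second, $\|G_1\|\le4n$ by (V2), and $s_1\ge n^{13}$. The initial displacement $b_0-\beta^*$ thus has a $1$-form of norm at most $2n^{-3/2}\le\mu^{-1/2}$. By the same argument, this norm never increases. □

The next lemma is a version of Pisier's inequality [Pisier, 1986] that tolerates an exceptional event. Its proof in Appendix B.2 uses the interpolation formula of Ivanisvili et al. [2020].

**Lemma 3.6.** *Let $\epsilon\in\mathbb R^n$ have independent symmetric coordinates. Let $f:\mathbb R^n\to\mathbb R^d$ be odd and measurable with $\|f\|\le n^{16}$, and put $\Delta_i(\epsilon)=f(\epsilon)-f(\epsilon^{(i)})$. Suppose $\sigma\ge n^{-2}$ and $\sum_i\Delta_i\Delta_i^\top\preceq\sigma^2I$, except with probability $p$. Then $f(\epsilon)$ is $(26\sigma\log n,\;n^{20}p)$-dominated.*

**Lemma 3.7.** *For a schedule that is valid through step $t\le K$, the error $\beta^*-b_t$ is $(s_tr,n^{-20})$-dominated.*

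*Proof.* Let $p_\tau$ be the probability that one of $\mathcal E_1,\dots,\mathcal E_\tau$ fails, with $p_0=0$. By Lemmas 3.5 and 3.6 and the choice of $C_1$, the vector $h_\tau$ is $(s_\tau r/2,\,n^{20}p_\tau)$-dominated.

Apply (1) to the seminorm $\max_j|\langle x_j,\cdot\rangle|$. It has $\ell\le1$ and Gaussian mean at most $\sqrt{2\log(2n)}$, while $r^{-2}\ge(C_0/C_1^2)\log^2n$. Hence the first condition of $\mathcal E_{\tau+1}$ fails with probability at most $n^{20}p_\tau+e^{-c'/r^2}$.

Condition on the first $\tau$ batches, and suppose that first condition holds. By Lemma 3.3(2) and (V2), the two sums in (4) have means $I\pm C\eta I$ and at most $(2/\lambda)I$, respectively. Their coefficients are bounded, with second moments at most $C\omega_j\kappa_{\tau+1,j}/\lambda$. For $\eta$ small, Fact 2.1 gives the other two conditions, except with probability $4de^{-c'\lambda\mu}$. Therefore
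$$p_{\tau+1}\le n^{21}p_\tau+5n\,e^{-c'/r^2}.$$
Since $K=O(\log n)$, taking $C_0$ large gives $p_t\le5Kn^{21K+1}e^{-c'/r^2}\le n^{-50}$. Finally, the difference between the actual and reference runs can be absorbed into the remainder, by Lemma 3.5 and $1/n\le r/2$. □

## 4 Learning the Schedule

Condition (V2) asks for an estimate of the curvature, which a pilot run supplies. Condition (V3) fails if many uninformative covariates crowd into a few directions, so those covariates must lose weight.

**The Algorithm.** Deleting covariates could destroy the curvature in another direction and force a long sequence of further deletions. We multiply their weights by a constant $\alpha=1/128$ instead. Their contribution to (V3) then shrinks by $\alpha^2$, while the curvature shrinks by at most $\alpha$. The ratio improves in every direction at once, so logarithmically many rounds suffice.

Put $m_0=C_3\gamma^{-3/2}n^{1/4}\log^5n$ for a large constant $C_3$. We may assume $m\ge2m_0$.

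> **Algorithm 1: Calibrated Newton iteration**
>
> **Input:** the data, $\gamma$ and $b_0$.
>
> Assign each index independently and uniformly to one of $T=2K^2$ batches.
>
> **For** each power of two $\hat m\in[m_0,n]$, consuming batches in order from the first:
>
> - Set $\mu=\hat m\gamma^2/(48T)$, $L=10^7Kn/\hat m$, $\lambda=L^{-1/3}$, $L_t=\max(1,2^{-t})L$ and $\omega_{-K,j}=1$.
> - **For** rounds $t=-K,\dots,K$:
>   1. Run steps $1,\dots,t-1$ of (3) from $b_0$ on new batches, obtaining a pilot $b$. For $t\le1$, take $b=b_0$.
>   2. On a new batch $B$, set $G_t=\sum_{j\in B}\omega_{t,j}\psi'\big((y_j-\langle x_j,b\rangle)/s_t\big)x_jx_j^\top$. Reject $\hat m$ unless $G_t\succeq\mu I$.
>   3. Over the unused indices, find $p_j\in[0,1]$ maximizing $\sum_jp_j$ to within 1, subject to $\sum_jp_j\omega_{t,j}^2x_jx_j^\top\preceq\alpha^2L_tTG_t$.
>   4. Set $\omega_{t+1,j}=\omega_{t,j}$ if $p_j\ge1/2$, and $\omega_{t+1,j}=\alpha\omega_{t,j}$ otherwise.
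>
> **Output:** the result of steps $1,\dots,K$ from $b_0$ on $K$ further batches, with the schedule of the largest $\hat m$ not rejected. If all are rejected, output $b_0$.

Step 3 is a semidefinite program, solved without looking at how the unused indices are divided into batches. At most $T/2$ batches are ever consumed. Every guess satisfies (2), because
$$\lambda\mu\asymp\hat m^{4/3}\gamma^2n^{-1/3}\log^{-7/3}n .\tag{6}$$
Each pilot restarts from $b_0$, so its schedule is independent of all the noise it uses.

**Lemma 4.1.** *Fix a guess $\hat m$. Except with probability $n^{-15}$:*

1. *if $\hat m$ is not rejected, its schedule is valid for the final $K$ batches;*
2. *if $\hat m\le m$, it is not rejected.*

*Proof.* At the start of round $t$, let $U_t$ be the set of unused indices, and let $T_t\in[T/2,T]$ be the number of unused batches. Define
$$H_t(B)=\sum_{j\in B}\omega_{t,j}\kappa_{t,j}x_jx_j^\top,\qquad N_t(B)=\sum_{j\in B}\omega_{t,j}^2x_jx_j^\top .$$
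Put $H_t=H_t(U_t)/T_t$, $N_t=N_t(U_t)/T_t$, $\bar H_t=H_t+\mu I$ and $\eta'=\eta/100$. We argue by induction over the rounds. Each round discards an event of probability $O(n^{-20})$.

*The batches are representative.* Given the consumed batches and their noise, the weights $\omega_{t,j}$ are fixed. The unused indices are independent and uniform over the unused batches. Apply Fact 2.1 after whitening by $\bar H_t$, and again after whitening by $N_t+\mu I$. For every unused batch $B$ we obtain
$$H_t(B)=H_t\pm\eta'\bar H_t,\qquad N_t(B)\preceq2N_t+\mu I.\tag{7}$$

*The curvature estimate is accurate.* Now condition on the whole partition and on the noise of earlier rounds. By induction, the pilot's schedule is valid for its batches. Lemma 3.7 and (1) give
$$\max_j|\langle x_j,\beta^*-b\rangle|\le Cs_tr\sqrt{\log n}.$$
For $t\le1$, this follows directly from $s_t\ge n^{13}$. Given the pilot, Lemma 3.3(2) shows that $G_t$ has mean $H_t(B)\pm\eta'H_t(B)$. Fact 2.1 and (7) then yield
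$$G_t=H_t\pm4\eta'\bar H_t.\tag{8}$$
If the guess survives this round, then $\mu I\preceq G_t$, and (8) implies $\bar H_t\preceq3G_t$. Consequently $H_t$, and $H_t(B)$ for every unused batch $B$, equal $G_t\pm\eta G_t$. This is (V2).

*The weights achieve (V3).* We claim that $N_t\preceq L_tH_t$ in every surviving round. For $t=-K$ this follows from $N_t\preceq nI$, $H_t\succeq I$ and $L_t\ge n$.

Suppose it holds in round $t$. By Lemma 3.3(3), each product $\omega_{t,j}\kappa_{t,j}$ is multiplied by a factor in $[\alpha/4,1]$. Averaging (V2) over the remaining batches gives
$$(\alpha/8)\,G_t\preceq H_{t+1}\preceq(1+\eta)G_t.\tag{9}$$
Separating the indices with $p_j\ge1/2$ from the others,
$$N_{t+1}\preceq\frac{2\alpha^2L_tTG_t+\alpha^2T_tN_t}{T_{t+1}}\preceq8\alpha^2L_tG_t\preceq64\alpha L_tH_{t+1}\preceq L_{t+1}H_{t+1}.$$
This proves the claim. For $t\ge1$ we have $L_t=L$, so (7) gives (V3). If round $t+1$ survives, (9) also gives $G_{t+1}\preceq2G_t$, as (V1) requires. This closes the induction and proves part 1.

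*Few low-noise indices lose weight.* In a surviving round $t$, let $S'$ be the members of $S\cap U_{t+1}$ with $\omega_{t,j}=1$. They have $\kappa_{t,j}\ge1/2$, so $\sum_{j\in S'}x_jx_j^\top\preceq4TG_t$. With $\delta=4/(\alpha^2L_t)\le1$, the vector
$$p_j'=(1-\delta)p_j+\mathbf 1[j\in S'](1-p_j)$$
is feasible in step 3. Near-optimality of $p$ gives $\sum_{j\in S'}(1-p_j)\le\delta n+1$. So at most $2(\delta n+1)$ members of $S'$ lose weight. By the choice of $L$, the total over all rounds is at most $\hat m/12$.

Now let $\hat m\le m$. By Lemma 3.2, the members of $S$ in the last $T/2$ batches are $(\hat m/6,\gamma)$-spread, and they are never consumed. Those still of weight 1 are therefore $(\hat m/12,\gamma)$-spread. In every round reached,
$$H_t\succeq\frac{\hat m\gamma^2}{24T}I=2\mu I .$$
By (8), $G_t\succeq\mu I$, so the guess is not rejected. □

**Proposition 4.2.** *If $\|b_0-\beta^*\|\le n^{11}$, the error of Algorithm 1 is $(r,n^{-12})$-dominated, with $r=C\gamma^{-1}(n/m^4)^{1/6}\log^{13/6}n\le1$.*

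*Proof.* Apply Lemma 4.1 to all guesses. With probability at least $1-n^{-14}$, the selected guess is at least $m/2$ and its schedule is valid. Condition on the partition and on all noise outside the final $K$ batches. Then apply Lemma 3.7 with $s_K=1$, and use (2) and (6). □

Appendix C removes the need for $b_0$ and completes the proof of Theorem 3.1.

## Conclusion and Future Directions

Above $m\approx d^{3/4}n^{1/4}$, a single efficient estimator is optimal up to logarithms in every norm, for arbitrary covariates outside $S$. Its guarantee is that of least squares on about $m^{4/3}/n^{1/3}$ clean observations.

Chaudhary et al. [2026] ask for sparse and low-rank guarantees that scale with the intrinsic dimension. Corollary 1.3 answers this only in part: the error scales that way, but the requirement on $m$ still involves the ambient dimension. Whether that requirement can be relaxed for adversarial covariates remains open, as do the exact logarithmic factors.

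## A Additional Related Work

Han et al. [2026] attain the one-dimensional rates, up to logarithms, by empirical Bayes. For oblivious noise, d'Orsi et al. [2021] analyze the Huber estimator on spread designs, with rates comparable to those of $L1$ regression. Lei et al. [2018] prove coordinatewise asymptotic normality for fixed-design M-estimators with smooth, strongly convex losses.

**Prior work and direct comparisons.** The closest result is Theorem 1.5 of Compton and Schramm [2026], which also treats symmetric unimodal noise and adapts to $m$. It bounds the Euclidean error for i.i.d. covariates and takes a bound on $\|\beta^*\|$ as input. Its running time, $\tilde O(n^2d)$, is lower than ours.

Several of our ingredients come from earlier work.

- Combining narrow and wide windows of residuals is the idea behind the estimators of Compton and Valiant [2024] and Compton and Schramm [2026].
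- Halving the scale in stages follows Liang and Yuan [2020] and Chaudhary et al. [2026]. The two-variance mixture in Appendix D also follows Liang and Yuan.
- Newton steps from a pilot estimate are classical [Bickel, 1975].
- Step 3 of Algorithm 1 is a form of soft outlier removal [Awasthi et al., 2017].
- Leave-one-out and sign-flipped trajectories appear in Chen et al. [2019].
- Appendix C uses the cryptographic device of noise flooding.

## B Technical Lemmas for Section 3

### B.1 Proof of Lemma 3.3

Differentiation gives $|\psi'(u)|+|\psi''(u)|\le C/(1+u^2)$. Also $\psi(u)^2\le2/(1+u^2)+5\lambda^2$. Shifting $u$ by at most 2 changes $1+u^2$ by a bounded factor, which proves part 1.

For part 2, take $w>0$; the case $w=0$ follows by continuity. We have $\mathbb Eq=\arctan(w)/w\le\kappa(w)/\lambda$, and
$$\mathbb E\psi'(\xi+z)=\frac{\psi(z+w)-\psi(z-w)}{2w},$$
which equals $\kappa(w)$ at $z=0$. Its derivative in $z$ is always at most $\sup|\psi''|$ in absolute value, and is at most $C/w^3$ when $w\ge2$ and $|z|\le1$. For $|z|\le1$ it is therefore at most $C/(1+w^2)\le C\kappa(w)$.

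Part 3 is immediate from $\kappa(w)=1/(1+w^2)+\lambda\arctan(w)/w$. □

### B.2 Proof of Lemma 3.6

Let $\zeta$ have independent $\pm1$ coordinates of mean $\rho$, independent of $\epsilon$, and let $\zeta\epsilon$ be the coordinatewise product. Put $\Phi(\rho)=\mathbb E_\zeta f(\zeta\epsilon)$. Then $\Phi(1)=f(\epsilon)$, and $\Phi(0)=0$ because $f$ is odd.

The vector $\zeta_i\Delta_i(\zeta\epsilon)$ does not depend on $\zeta_i$, and $\mathbb E[(\zeta_i-\rho)\zeta_i]=1-\rho^2$. Hence
$$\Phi'(\rho)=\frac12\,\mathbb E_\zeta\sum_i\zeta_i\Delta_i(\zeta\epsilon)=\frac1{2(1-\rho^2)}\,\mathbb E_\zeta\sum_i(\zeta_i-\rho)\Delta_i(\zeta\epsilon).$$
Let $\mathcal G$ be the set on which $\sum_i\Delta_i\Delta_i^\top\preceq\sigma^2I$. Put $\rho_0=1-n^{-20}$ and $\Lambda=\int_0^{\rho_0}\frac{d\rho}{2(1-\rho^2)}\le10\log n$. Define
$$Z=\int_0^{\rho_0}\mathbb E_\zeta\Big[\mathbf 1_{\mathcal G}(\zeta\epsilon)\sum_i(\zeta_i-\rho)\Delta_i(\zeta\epsilon)\Big]\frac{d\rho}{2(1-\rho^2)} .$$
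By symmetry, $\epsilon'=\zeta\epsilon$ has the law of $\epsilon$ and is independent of $\zeta$. For convex $\Psi$, Jensen's inequality gives
$$\mathbb E\Psi(Z)\le\sup_\rho\,\mathbb E\Psi\Big(\Lambda\mathbf 1_{\mathcal G}(\epsilon')\sum_i(\zeta_i-\rho)\Delta_i(\epsilon')\Big).$$
A centered variable in $[-2,2]$ is dominated in the convex order by twice a uniform sign. The latter is the conditional expectation of an $\mathcal N(0,2\pi)$ variable given its sign. We may therefore replace the $\zeta_i-\rho$, one at a time, by independent $\mathcal N(0,2\pi)$ variables. Given $\epsilon'$, the result is a centered Gaussian with covariance at most $2\pi\Lambda^2\sigma^2I$. Thus $\mathbb E\Psi(Z)\le\mathbb E\Psi(26\sigma\log n\cdot g)$.

The remainder $f(\epsilon)-Z$ has two parts. The integral over $[\rho_0,1]$ has norm at most $n^{-3}$, since $\|\Phi'\|\le n^{17}$. The part from $\zeta\epsilon\notin\mathcal G$ has expected norm at most $4\Lambda n^{17}p$. By Markov's inequality, the remainder exceeds $n^{-2}$ in norm with probability at most $n^{20}p$. □

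### B.3 Proofs of Theorem 1.2 and Corollary 1.3

We use the net argument of Chaudhary et al. [2026]. Let $\gamma=c/(2\sqrt d)$, and take a $\gamma$-net of the sphere with at most $(3/\gamma)^d$ points. For a fixed net point $\theta$, at least $m/8$ indices of $S$ have $\langle x_i,\theta\rangle\ge2\gamma$, except with probability $e^{-m/32}$. The hypothesis gives $m\ge Cd\log n$ and $\gamma\ge n^{-1/2}$. So $S$ is $(m/8,\gamma)$-spread, except with probability $n^{-3}$. Condition on the covariates and apply Theorem 3.1. This proves Theorem 1.2.

The first three rows of the corollary follow from (1) with $t=2\sqrt{\log n}$, applied conditionally on the covariates. For the fourth, the best $k$-sparse approximation of $\hat\beta$ differs from $\beta^*$ in at most $2k$ coordinates, by at most $2\|h\|_\infty$ in each. For the fifth, the difference has rank at most $2k$ and operator norm at most $2\|h\|_{\rm op}$, and $\mathbb E\|g\|_{\rm op}\le\sqrt{d_1}+\sqrt{d_2}$. □

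## C Removing the Initial Estimate

We use Algorithm 1 to discard the largest errors one at a time, until least squares provides an adequate start. Adding Gaussian noise to each starting point hides its dependence on the data, so the data can be reused.

Start with $A=[n]$, and repeat the following at most $n$ times.

1. Compute a least squares fit $b$ on $A$. Let $R$ be the least number of the form $2^jn^3$, $j\ge0$, that bounds all its absolute residuals on $A$.
2. Draw $b_0\sim\mathcal N(b,n^{14}R^2I)$. Run Algorithm 1 from $b_0$ on all the data, with fresh randomness, measuring responses and parameters in units of $R/n^3$. Call the result $b'$.
3. If $R=n^3$, return $b'$. Otherwise delete from $A$ an index maximizing $|y_i-\langle x_i,b'\rangle|$.

*Proof of Theorem 3.1.* Suppose $S\subseteq A$, as holds initially, and let $M=\max_{i\in A}|\epsilon_i|$. Spreadness gives
$$\|b-\beta^*\|\le(R+1)/\gamma\le2\sqrt nR,\tag{10}$$
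and hence $M\le nR$. The least squares residuals have Euclidean norm at most $\sqrt nM$. So if $R>n^3$, then also $R\le nM$.

Call an iteration with $R>n^3$ *successful* if $\|b'-\beta^*\|\le R/n^2$. In that case some residual of $b'$ on $A$ is at least $R/n-R/n^2$, while those on $S$ are at most $1+R/n^2$. The deleted index is therefore outside $S$. If no iteration is unsuccessful, $S\subseteq A$ persists and the procedure returns within $n$ iterations.

Except with probability $n^{-3}$, we have $|\epsilon_i|\ge n^{-4}w_i$ for all $i$. On this event, while $S\subseteq A$, every value $R>n^3$ is within a factor $n^5$ of some $w_i$. It thus lies in a deterministic set $\mathcal R$ of size $O(n\log n)$.

For a fixed $R$, the *ideal call* draws its start from $\mathcal N(\beta^*,n^{14}R^2I)$, independently of the noise. In units of $R/n^3$, this start is within $n^{11}$ of $\beta^*$, except with probability $n^{-20}$. By Proposition 4.2, the ideal call has $(rR/n^3,n^{-11})$-dominated error. Let $f_R(\epsilon)$ be its probability of being unsuccessful, given the noise. By (1) and $r\le1$, we have $\mathbb Ef_R(\epsilon)\le n^{-10}$.

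Given the noise and the history, (10) shows that the actual and ideal starts are within total variation distance $n^{-6}$. Considering the first unsuccessful iteration, the probability that there is one is at most
$$n^{-3}+n\Big(n^{-6}+\sum_{R\in\mathcal R}\mathbb Ef_R(\epsilon)\Big)\le n^{-3}+2n^{-5}.$$

Finally, couple the start of the last call with that of an ideal call at $R=n^3$, conditionally on the noise and the history. The ideal start has a fixed conditional law, so it remains independent of the noise. The two outputs agree except with additional probability $n^{-6}$. Including the $n^{-20}$ lost in the reduction to uniform noise, the returned error is $(r,2n^{-3})$-dominated. □

## D Proof of Theorem 1.4

*The noise.* Suppose first that $m\le n/4$. Let $p=2m/n$ and $s=2p^{-2/3}$. Independently set $\sigma_i=1$ with probability $p$, and $\sigma_i=s$ otherwise. At least $m$ levels equal 1, except with probability $e^{-m/4}$. Write $\phi_s$ for the $\mathcal N(0,s^2)$ density. The noise density is
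$$f=p\phi_1+(1-p)\phi_s=(1-p)\phi_se^{\chi},\qquad0\le\chi(u)\le2ps\,e^{-3u^2/8}.$$
Let $D(a)=\mathrm{KL}(f\,\|\,f(\cdot+a))$. Then $D(0)=D'(0)=0$, and integration by parts gives
$$D''(a)=s^{-2}-\int\chi(u+a)f''(u)\,du\le s^{-2}+Cps\,(p+s^{-3})\le Cp^{4/3}.$$
Thus $D(a)\le C(m/n)^{4/3}a^2$. If $m>n/4$, the same bound holds with all $\sigma_i=1$. Since $\mathbb Ex_ix_i^\top=I/d$, the laws of the data under $\beta$ and $\beta'$ have KL divergence at most $C\|\beta-\beta'\|^2/r_0^2$.

*The packing.* Let $\mathcal B$, $\mathcal K$ and $\mathcal K^\circ$ be the unit balls of $\|\cdot\|$, of $\|\cdot\|_\star$, and of the dual of $\|\cdot\|_\star$. Write $\mathsf N$ for covering numbers. We use two known inequalities:
$$\frac{\mathbb E\|g\|_\star}{C\log(2d)}\le\sup_{\tau>0}\tau\sqrt{\log\mathsf N(\mathcal K^\circ,\tau\mathcal B)}\le C\sup_{\tau>0}\tau\sqrt{\log\mathsf N(\mathcal B,\tau\mathcal K)} .$$
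The first is the two-sided Sudakov inequality [Vershynin, 2018, Section 8.1]. The second is Tomczak-Jaegermann's duality of entropy [Ledoux and Talagrand, 1991, Section 3.3]. Consequently $\mathcal B$ contains $M\ge2$ points that are $\tau$-separated in $\|\cdot\|_\star$, with $\tau\sqrt{\log M}\ge c'\,\mathbb E\|g\|_\star/\log(2d)$.

Scale these points by a small constant times $r_0\sqrt{\log M}$, so that all pairwise divergences are at most $(\log M)/100$. Draw $\beta^*$ uniformly among them. Fano's inequality for $M\ge3$, or Pinsker's inequality for $M=2$, shows that any rule misidentifies $\beta^*$ with probability at least $1/3$.

Hence, with probability at least $1/3$, the estimator errs by at least half the separation, which is at least $c'r_0\,\mathbb E\|g\|_\star/\log(2d)$. Discarding the variance profiles with fewer than $m$ ones leaves probability at least $1/3-e^{-m/4}\ge1/4$. Some fixed $\beta^*$ and admissible profile attain this probability. □
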